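\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algpseudocode,algorithm}
\usepackage[margin = 1in]{geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{^{\top}}
\newcommand{\matr}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The sharpness constant of a linear program is computable up to squaring, and no better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be the Hoffman constant of the primal-dual optimality conditions of a linear program on a ball whose interior contains a solution. Its reciprocal, the {\em sharpness constant}, gives the standard linear convergence guarantee for restarted first-order methods. We show that, after normalization, $H$ lies between the local constant at a strictly complementary solution and the square of that local constant. This holds without any uniqueness or nondegeneracy assumption and without any dimensional factor. It yields a polynomial-time upper bound on $H$ of size $O(nH^2)$, and a similar bound given by a single singular value. The exponent two is optimal: it is NP-hard to compute an upper bound of size at most $2^{n^c}H^{2-\epsilon}$. The same threshold holds for the Gilpin--Pe\~na--Sandholm condition measure of matrix games.
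\end{abstract}

\section{Introduction}

Linear convergence guarantees for first-order methods in linear programming~\cite{AHLL,LuYang,XF1} and in zero-sum games~\cite{GPS} are stated in terms of error bound constants that go back to Hoffman~\cite{Hoff}. These guarantees are difficult to evaluate on a given instance. Exact formulas for the constants range over exponentially many active sets~\cite{KT,MPR,PVZ21}, and the global Hoffman constant of a matrix is NP-hard to approximate~\cite{Khac,PVZ19}. Pe\~na~\cite{Pena} used the Goldman--Tucker partition to obtain a tractable upper bound for homogeneous systems $Ax\le 0$, and his bound has since been applied to primal-dual methods~\cite{DILY,LuYang}. It comes with no accuracy guarantee, and it can exceed the true constant by an arbitrary factor.

\medskip

This paper determines the power to which the constant of a {\em primal-dual} system can be estimated in polynomial time. Suppose $M\in\R^{n\times n}$ is skew-symmetric, $q\in \R^n$, and $I\cup F$ is a partition of $\{1,\dots,n\}$. Let
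\[
C:=\{z: z_I\ge 0\},\qquad C^*:=\{w: w_I\ge 0,\ w_F=0\},\qquad w(z):=Mz+q,
\]
and consider the system
\begin{equation}\label{eq.system}
z\in C,\qquad w(z)\in C^*,\qquad q\tr z\le 0.
\end{equation}
We assume throughout that its solution set $Z$ is nonempty. The optimality conditions of every linear program have this form. For instance, $\min\{c\tr x: Ax=b,\ x\ge 0\}$ corresponds to $z=(x,y)$ with $y$ free and
\[
M=\matr{0&-A\tr\\ A&0},\qquad q=\matr{c\\-b}.
\]
Given a radius $R>\dist(0,Z)$, define
\[
\rho(z):=\max\left\{\dist(w(z),C^*),\frac{(q\tr z)^+}{R}\right\},\qquad
H_R:=\sup_{z\in C\setminus Z,\ \|z\|\le R}\frac{\dist(z,Z)}{\rho(z)},
\]
and let $\K_R:=1+\|M\|H_R$ be the associated condition number.

The constant $H_R$ agrees within a factor of two with the reciprocal of the sharpness constant of Applegate, Hinder, Lu, and Lubin~\cite{AHLL} on the ball of radius $R$. Their constant is defined via the normalized duality gap
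\[
g(z):=\frac{1}{2R}\max\{w(z)\tr(z-u): u\in C,\ \|u-z\|\le 2R\},
\]
and $\rho(z)/2\le g(z)\le 2\rho(z)$ for $z\in C$ with $\|z\|\le R$. For the first inequality, take $u=0$ or take $u-z$ along the projection of $-w(z)$ on $C$. For the second one, use $\|u\|\le 3R$. It is shown in~\cite{AHLL} that the restarted primal-dual hybrid gradient method (PDHG) reduces the distance to $Z$ by a factor $\epsilon$ in $O(\K_R\log(1/\epsilon))$ iterations when the ball contains its iterates.

Computable estimates of such rates are known under uniqueness or nondegeneracy assumptions. Xiong~\cite{Xiong} gives a closed-form iteration bound when the primal and dual solutions are unique, and leaves the general case for future work. Xiong and Freund~\cite{XF1} compute their one-sided sharpness measure from the edges that leave the optimal face, and observe that this is not tractable for degenerate instances. For matrix games, Mordukhovich, Pe\~na, and Roshchina~\cite{MPR} give an exact formula for the condition measure of~\cite{GPS} but no efficient way to evaluate it, and Anagnostides and Sandholm~\cite{AS} bound it for nondegenerate games. We are not aware of an earlier polynomial-time estimate with a two-sided guarantee that applies to all linear programs or to all games.

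\medskip

Our results come in three steps.

\medskip

First, let $\eta$ be the local error bound constant of~\eqref{eq.system} at a strictly complementary solution. We prove that
\begin{equation}\label{eq.intro}
1+\|M\|\eta\ \le\ \K_R\ \le\ (1+\|M\|\eta)^2.
\end{equation}
Thus one active set controls all of the others up to squaring. (See Theorem~\ref{thm.main}.)

\medskip

Second, $\eta$ can be estimated by convex optimization. This gives a polynomial-time procedure whose output $U$ satisfies $\K_R\le U\le 3n\K_R^2$. (See Theorem~\ref{thm.algo}.) One can also estimate $\eta$ by a singular value at the center of the optimal face, which gives a closed-form iteration bound for restarted PDHG without Xiong's uniqueness assumption. (See Proposition~\ref{prop.center}.) Matrix games and Pe\~na's procedure satisfy similar guarantees. (See Propositions~\ref{prop.game} and~\ref{prop.pena}.)

\medskip

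Third, unless $\mathrm{P}=\mathrm{NP}$, the exponent two cannot be lowered in any of these guarantees, even if the factor $3n$ is relaxed to $2^{n^c}$. (See Theorem~\ref{thm.hard}.) We also show that the smaller metric subregularity modulus of a linear program cannot be estimated up to any fixed power. (See Theorem~\ref{thm.subreg}.)

\medskip

Norms and distances are Euclidean unless they carry a subscript, and $\|M\|$ is the spectral norm. We write $v^+:=\max\{v,0\}$ and $v^-:=(-v)^+$ componentwise. A supremum over the empty set is zero. Statements about running time refer to rational input in the Turing model.

Inequality~\eqref{eq.intro} depends on keeping the primal and dual constraints together. For the single inequality $\epsilon x\le 0$, the local constant at an interior solution is zero while the Hoffman constant is $1/\epsilon$. The missing information is in the dual system $\epsilon y=0,\ y\ge 0$, whose local constant is $1/\epsilon$. The idea that thin primal sets correspond to large dual sets is well established. It appears in Freund's work on level sets~\cite{Freund}, in its use by Xiong and Freund~\cite{XF2} for problems with a unique solution, and in the Hoffman duality inequality of Pe\~na, Vera, and Zuluaga~\cite{PVZdual}. We combine this idea with the partition approach of~\cite{Pena}. The key observation is that the multiplier of the projection onto $Z$ is itself an approximate solution to the local version of~\eqref{eq.system}, so the local error bound can be applied twice.

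\section{Lower and upper bounds on $H_R$}

Skew-symmetry gives $z\tr w(z)=q\tr z$ and, more generally,
\begin{equation}\label{eq.identity}
q\tr d=w(z)\tr d+z\tr Md\qquad\text{for all } z,d\in\R^n.
\end{equation}

\subsection{The constant at a strictly complementary solution}

We use the Goldman--Tucker theorem~\cite{GT} in the following form.

\begin{proposition}\label{prop.partition}
There is a unique partition $I=B\cup N$ such that, with $S:=B\cup F$,
\begin{equation}\label{eq.Z}
Z=\{z:\ z_N=0,\ z_B\ge 0,\ w(z)_S=0,\ w(z)_N\ge 0\}
\end{equation}
and some $\hat z\in Z$ is strictly complementary, that is, $\hat z_B>0$ and $w(\hat z)_N>0$.
\end{proposition}
\begin{proof}
The linear program $\min\{q\tr z: z\in C,\ w(z)\in C^*\}$ is its own dual. Its optimal value is zero and its optimal set is $Z$. By~\cite{GT} it has a strictly complementary primal-dual optimal pair. The midpoint $\hat z$ of this pair lies in $Z$ and satisfies $\hat z_i+w(\hat z)_i>0$ for $i\in I$. Let $B:=\{i\in I:\hat z_i>0\}$ and $N:=I\setminus B$. For $z\in Z$ we have $z\tr w(\hat z)+\hat z\tr w(z)=q\tr z+q\tr \hat z=0$, which forces $z_N=0$ and $w(z)_B=0$. Conversely, the conditions in~\eqref{eq.Z} imply $q\tr z=z\tr w(z)=0$. The partition is unique because $B$ must consist of the indices $i\in I$ with $z_i>0$ for some $z\in Z$.
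\end{proof}

Near a strictly complementary solution, the constraints $z_B\ge0$ and $w(z)_N\ge 0$ are inactive. Accordingly, let
\[
L:=\{d: d_N=0,\ (Md)_S=0\},\qquad
\rho_0(d):=\max\left\{\left\|\big((Md)_B^-,(Md)_F\big)\right\|,\frac{(q\tr d)^+}{R}\right\},
\]
and define
\begin{equation}\label{eq.eta}
\eta:=\sup\{\dist(d,L):\ d_N\ge 0,\ \rho_0(d)\le 1\}.
\end{equation}
Note that $L$ is the linear subspace parallel to the affine hull of $Z$.

\begin{proposition}\label{prop.lower}
We have $\eta\le H_R<\infty$. In particular,
\begin{equation}\label{eq.local}
\dist(d,L)\le \eta\cdot\rho_0(d)\qquad\text{whenever } d_N\ge 0.
\end{equation}
\end{proposition}
\begin{proof}
Hoffman's theorem~\cite{Hoff} gives $H_R<\infty$. Since $R>\dist(0,Z)$, a convex combination of $\hat z$ and the least-norm solution is a strictly complementary solution $\tilde z$ with $\|\tilde z\|<R$. Suppose $d_N\ge 0$ and let $z:=\tilde z+td$. For small $t>0$ we have $z\in C$, $\|z\|\le R$, and $w(z)_N>0$. Moreover, $w(z)_S=t(Md)_S$ and $q\tr z=tq\tr d$, so $\rho(z)=t\rho_0(d)$. Since $Z\subseteq \tilde z+L$,
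\[
t\dist(d,L)\le \dist(z,Z)\le H_R\cdot t\rho_0(d).
\]
Hence $\eta\le H_R$. Inequality~\eqref{eq.local} follows from $\eta<\infty$ and positive homogeneity.
\end{proof}

\subsection{Upper bound on $H_R$}

\begin{theorem}\label{thm.main}
For every solvable system~\eqref{eq.system} and every $R>\dist(0,Z)$,
\[
\eta\ \le\ H_R\ \le\ 2\eta+\|M\|\eta^2.
\]
In particular,~\eqref{eq.intro} holds.
\end{theorem}
\begin{proof}
Only the upper bound remains to be shown. Suppose $z\in C\setminus Z$ and $\|z\|\le R$. Let $z^*$ be the projection of $z$ on $Z$, and write
\[
w:=w(z),\qquad w^*:=w(z^*),\qquad \delta:=\|z-z^*\|,\qquad p:=(z-z^*)/\delta.
\]

We first apply~\eqref{eq.local} to $z-z^*$. By~\eqref{eq.Z} we have $(z-z^*)_N=z_N\ge 0$, $(M(z-z^*))_S=w_S$, and $q\tr(z-z^*)=q\tr z$. Thus $\rho_0(z-z^*)\le\rho(z)$, and the projection $e$ of $z-z^*$ on $L^\perp$ satisfies
\begin{equation}\label{eq.e}
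e_N=z_N,\qquad (Me)_S=w_S,\qquad \|e\|\le \eta\rho(z).
\end{equation}

We next apply~\eqref{eq.local} to a multiplier. The optimality conditions for the projection on the polyhedron~\eqref{eq.Z} give $a,d\in\R^n$ such that $-p=a+M\tr d$, that is,
\begin{equation}\label{eq.kkt}
Md=a+p,\qquad a_B\ge 0,\quad a_F=0,\quad d_N\ge 0,\qquad a\tr z^*=d\tr w^*=0.
\end{equation}
Hence $(Md)_B\ge p_B$ and $(Md)_F=p_F$. In addition,~\eqref{eq.identity} gives
\[
q\tr d=d\tr w^*+(a+p)\tr z^*=p\tr z^*=p\tr z-\delta\le R.
\]
Since $\|p\|=1$, it follows that $\rho_0(d)\le 1$ and so $\dist(d,L)\le \eta$. Let $d^0$ be the projection of $d$ on $L$. The vector $d^0$ vanishes on $N$ and $Md^0$ vanishes on $S$, so replacing $(a,d)$ with $(a-Md^0,d-d^0)$ preserves~\eqref{eq.kkt}. We may therefore assume that
\begin{equation}\label{eq.d}
\|d\|\le \eta.
\end{equation}

It remains to combine the two estimates. From~\eqref{eq.kkt} and~\eqref{eq.e} we get
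\begin{align*}
\delta=(Md-a)\tr(z-z^*)&=-d\tr w-a\tr z\\
&\le d_N\tr w_N^- -d_S\tr w_S-a_N\tr z_N\\
&= d_N\tr w_N^-+p_N\tr e_N-d_S\tr (Me)_S-e_N\tr(Md)_N.
\end{align*}
Each of the first two terms is at most $\eta\rho(z)$. In the last two terms, the off-diagonal blocks of $M$ cancel because $M_{SN}=-M_{NS}\tr$. Thus
\begin{align*}
-d_S\tr (Me)_S-e_N\tr(Md)_N&=-d_S\tr M_{SS}e_S-e_N\tr M_{NN}d_N\\
&\le \|M\|\big(\|d_S\|\|e_S\|+\|d_N\|\|e_N\|\big)\le \|M\|\|d\|\|e\|.
\end{align*}
By~\eqref{eq.e} and~\eqref{eq.d} we conclude that $\delta\le(2\eta+\|M\|\eta^2)\rho(z)$.
\end{proof}

The restriction $\|z\|\le R$ was used only to show $q\tr d\le R$. Hence the error bound holds for all $z\in C$ if $q=0$ or if $Z$ lies in the ball of radius $R$. If $Z$ is a single point, then $L=\{0\}$ and~\eqref{eq.e} gives $H_R=\eta$.

In general, the upper bound is asymptotically exact, including its leading constant. Suppose $T\ge 1$, $q=0$, $z=(x,t,y,s)$ with only $x$ free, and
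\[
Mz=(y/T,\ \ s/T-y,\ \ t-x/T,\ \ -t/T).
\]
Then $Z=\{(x,0,0,s):x\le0\le s\}$, the set $N$ indexes $t$ and $y$, and $L=\{t=y=0\}$. For $t,y\ge0$ we have $\rho_0(z)=\|(t,y)\|/T$, so $\eta=T$. Since $\|M\|\le 1+1/T$, Theorem~\ref{thm.main} gives $H_R\le T^2+3T$. The positive multiples of $(T,1,0,0)$ show that $H_R\ge T^2$.

\section{A computable procedure to estimate $H_R$}

By Theorem~\ref{thm.main} it suffices to compute the partition $B,N$ and then estimate $\eta$. We give two ways to carry out the second step.

\subsection*{Step 1: the partition and the subspace $L$}

An index $i\in I$ belongs to $B$ if and only if $\sup\{z_i:z\in Z\}>0$. Thus $B$ and $N$ can be found by linear programming. The orthogonal projector $\Pi$ on $L^\perp$ is a rational matrix that can then be found by Gaussian elimination.

\subsection*{Step 2: estimate of $\eta$ via quadratic programs}

For $j=1,\dots,n$ and each choice of sign, consider the convex quadratic program
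\begin{equation}\label{eq.QP}
\theta_j^{\pm}:=\min\left\{\|(Md)_B^-\|^2+\|(Md)_F\|^2+\frac{((q\tr d)^+)^2}{R^2}:\ d_N\ge 0,\ (\Pi d)_j=\pm1\right\},
\end{equation}
with value $+\infty$ if it is infeasible. Let $\lambda$ be the largest of the $2n$ numbers $(\theta_j^\pm)^{-1/2}$.

\begin{proposition}\label{prop.qp}
We have $\lambda\le\eta\le\sqrt{2n}\,\lambda$.
\end{proposition}
\begin{proof}
Let $\rho_1(d)$ be the square root of the objective in~\eqref{eq.QP}. By homogeneity,
\[
\lambda=\sup\{\|\Pi d\|_\infty: d_N\ge 0,\ \rho_1(d)\le 1\}.
\]
Compare this with~\eqref{eq.eta} using $\rho_0\le\rho_1\le\sqrt2\rho_0$ and $\|\Pi d\|_\infty\le\dist(d,L)\le\sqrt n\|\Pi d\|_\infty$.
\end{proof}

\subsection*{Step 2$'$: estimate of $\eta$ via one singular value}

Let $\bar z$ be the strictly complementary solution that maximizes
\begin{equation}\label{eq.center}
\sum_{i\in B}\log z_i+\sum_{i\in N}\log w(z)_i-\frac{n}{2R^2}\|z\|^2,
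\end{equation}
and let $\bar w:=w(\bar z)$. The maximizer exists and is unique because this function is strictly concave and tends to $-\infty$ at infinity and at the relative boundary of $Z$. Define $J\in\R^{n\times n}$ via
\[
(Jd)_i:=\begin{cases}\bar w_id_i/R& i\in N,\\ \bar z_i(Md)_i/R& i\in B,\\ (Md)_i& i\in F.\end{cases}
\]
This is the Jacobian at $\bar z$ of the equations $z_iw(z)_i/R=0$ for $i\in I$ and $w(z)_F=0$. Its kernel is $L$. Let
\[
\Psi:=\sup\{\dist(d,L):\|Jd\|\le1\}.
\]
Thus $\Psi=1/\sigma_{\min}^+(J)$, where $\sigma^+_{\min}$ is the least positive singular value, and $\Psi=0$ if $J=0$. The next result adapts the classical ellipsoidal approximation at an analytic center~\cite{Sonn}.

\begin{proposition}\label{prop.center}
We have $\Psi/(4n)\le\eta\le5\Psi$. Consequently,
\[
1+\frac{\|M\|\Psi}{4n}\ \le\ \K_R\ \le\ (1+5\|M\|\Psi)^2.
\]
\end{proposition}
\begin{proof}
The gradient of~\eqref{eq.center} at $\bar z$ lies in $L^\perp=\{a+M\tr b: a_S=0,\ b_N=0\}$. After multiplying the gradient by $R$ and using $M\tr=-M$, we obtain $c\in\R^n$ such that
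\begin{equation}\label{eq.c}
c_i=\frac{R}{\bar w_i}\ \ (i\in N),\qquad (Mc)_i=\frac{R}{\bar z_i}-\frac{n\bar z_i}{R}\ \ (i\in B),\qquad (Mc)_F=-\frac{n\bar z_F}{R}.
\end{equation}
Identity~\eqref{eq.identity} at $\bar z$ gives $q\tr c=|I|R-n\|\bar z\|^2/R$. The same identity at a solution $z^0$ with $\|z^0\|\le R$ gives $q\tr c\ge-n\bar z\tr z^0/R\ge -n\|\bar z\|$. Hence $\|\bar z\|^2\le R^2+R\|\bar z\|$, and so $\|\bar z\|\le 2R$.

Suppose $d_N\ge0$ and $\rho_0(d)\le1$, and let $v:=Md$. By~\eqref{eq.identity},
\[
\bar w_N\tr d_N+\bar z_B\tr v_B^+=q\tr d+\bar z_B\tr v_B^--\bar z_F\tr v_F\le 3R.
\]
Thus the part of $Jd$ that comes from $d_N$ and $v_B^+$ has $\ell_1$ norm at most $3$. The part that comes from $v_B^-$ and $v_F$ has Euclidean norm at most $2$. Therefore $\|Jd\|\le5$, which proves $\eta\le5\Psi$.

Now suppose $\|Jd\|\le1$. Then $|d_i|\le R/\bar w_i$ on $N$, $|(Md)_i|\le R/\bar z_i$ on $B$, and $\|(Md)_F\|\le 1$. By~\eqref{eq.c}, both vectors $c\pm d$ are nonnegative on $N$, and the first term in $\rho_0(c\pm d)$ is at most $n\|\bar z\|/R+1\le 2n+1$. For the second term we have $q\tr c/R\le n$ and
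\[
\frac{|q\tr d|}{R}=\left|\1\tr(Jd)_I+\frac{\bar z_F\tr(Jd)_F}{R}\right|\le\sqrt{n+4}\le 3n.
\]
Hence $\rho_0(c\pm d)\le4n$. Since $2d=(c+d)-(c-d)$, inequality~\eqref{eq.local} gives $\dist(d,L)\le4n\eta$. This proves $\Psi\le4n\eta$. The bounds on $\K_R$ follow from~\eqref{eq.intro}.
\end{proof}

Combined with~\cite{AHLL}, Proposition~\ref{prop.center} gives the iteration bound $O((1+\|M\|\Psi)^2\log(1/\epsilon))$ for restarted PDHG on any solvable linear program. As with the bound in~\cite{Xiong}, evaluating it requires an optimal solution.

\subsection*{The complete procedure}

\begin{algorithm}[ht]
\caption{Two-sided estimate of $\K_R$}\label{the.algo}
\begin{algorithmic}[1]
\State {\bf input:} a solvable system~\eqref{eq.system} and a radius $R>\dist(0,Z)$
\State compute the partition $B,N$ and the projector $\Pi$
\State solve the $2n$ programs~\eqref{eq.QP} to obtain $\lambda$
\State return the bounds
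\[
1+\|M\|\lambda\ \le\ \K_R\ \le\ \big(1+\sqrt{2n}\,\|M\|\lambda\big)^2
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.algo}
The bounds returned by Algorithm~\ref{the.algo} are valid. A rational number $U$ such that
\[
\K_R\le U\le 3n\,\K_R^2
\]
can be computed in polynomial time.
\end{theorem}
\begin{proof}
Validity follows from~\eqref{eq.intro} and Proposition~\ref{prop.qp}. The upper bound is at most $2n$ times the square of the lower bound, and hence at most $2n\K_R^2$. Linear programs and convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}, so the rational number $\lambda^2$ is computable in polynomial time. To obtain $U$, approximate $\sqrt{2n}\,\|M\|\lambda$ from above within a factor $6/5$.
\end{proof}

\section{Bounds for matrix games and homogeneous systems}

\subsection{Matrix games}

Suppose $A\in[-1,1]^{m\times m'}$ and consider the game $\min_{x\in\Delta_m}\max_{y\in\Delta_{m'}}x\tr Ay$, where $\Delta_m$ is the standard simplex. Let $v$ be its value and $\mathcal E$ its set of equilibria. The condition measure of~\cite{GPS,MPR} is
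\[
\kappa(A):=\sup_{(x,y)\in(\Delta_m\times\Delta_{m'})\setminus\mathcal E}\frac{\dist((x,y),\mathcal E)}{\gap(x,y)},\qquad \gap(x,y):=\max_j(A\tr x)_j-\min_i(Ay)_i.
\]
Associate to the game the system~\eqref{eq.system} with $z=(x,y,\alpha,\beta)$, where $\alpha,\beta$ are free, and
\[
w(z)=\big(Ay-\alpha\1,\ \ \beta\1-A\tr x,\ \ \1\tr x-1,\ \ 1-\1\tr y\big).
\]
Here $n=m+m'+2$, $q\tr z=\beta-\alpha$, and $Z=\mathcal E\times\{(v,v)\}$. All solutions have norm at most $2$, and we take $R=3$.

\begin{proposition}\label{prop.game}
For this system, $3\kappa(A)\le H_3\le7\kappa(A)+8$. Consequently, a number $U$ with $\kappa(A)\le U\le O(n^2)\,(1+\kappa(A))^2$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Given strategies $x,y$, let $\alpha:=\min_i(Ay)_i$ and $\beta:=\max_j(A\tr x)_j$. Then $\|z\|\le2$ and $\rho(z)=\gap(x,y)/3$, which gives the first inequality.

Conversely, suppose $z\in C$ and let $\rho:=\rho(z)$. There is $\hat x\in\Delta_m$ with $\|x-\hat x\|_1=|\1\tr x-1|\le\rho$, and there is a similar $\hat y\in\Delta_{m'}$. Then
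\[
\alpha-2\rho\le\min_i(A\hat y)_i\le v\le\max_j(A\tr\hat x)_j\le\beta+2\rho,\qquad\beta-\alpha\le3\rho.
\]
Hence $\gap(\hat x,\hat y)\le7\rho$, and both $\alpha$ and $\beta$ are within $5\rho$ of $v$. It follows that $\dist(z,Z)\le(7\kappa(A)+\sqrt{52})\rho$, which gives the second inequality.

Finally, $\|M\|\le n$, so $\kappa(A)\le H_3\le 2\sqrt{2n}\,\lambda+2n^2\lambda^2$, while $\lambda\le H_3\le7\kappa(A)+8$.
\end{proof}

\subsection{Homogeneous systems}

Suppose $A\in\R^{m\times m'}$. Let $P:=\{u:Au\le0\}$ and $P':=\{y\ge0:A\tr y=0\}$, and define
\[
H_0(A):=\sup\{\dist(u,P):Au\le\1\},\qquad H_0'(A):=\sup\{\dist_1(y,P'):y\ge0,\ \|A\tr y\|\le1\}.
\]
The first quantity is the homogeneous Hoffman constant in the norms of~\cite[Section 3]{Pena}. The second one is its counterpart for the alternative system in the dual norms.

We recall the procedure of~\cite{Pena}. Partition the rows into $B,N$ so that $A_B\hat u=0$ and $A_N\hat u<0$ for some $\hat u$, and $A_B\tr\hat y=0$ for some $\hat y>0$. Let $\bar u$ be the least-norm solution to $A_Nu\ge\1$. Let $\tilde u$ be the least-norm solution to $A_Bu=0,\ DA_Nu\ge\1$, where the positive diagonal matrix $D$ normalizes the rows of $A_N$. Let $\bar y$ maximize $\sum_{i\in B}\log y_i$ subject to $A_B\tr y=0$ and $\1\tr y=1$, and let $\bar Y:=\mathrm{Diag}(\bar y)$. It is shown in~\cite{Pena} that
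\[
H_0(A)\le U_0(A):=(1+2\|\tilde u\|)\cdot\max\left\{\|\bar u\|,\frac{2}{\sigma^+_{\min}(A_B\tr\bar Y)}\right\}.
\]
When $B$ or $N$ is empty, only the relevant term of the maximum is kept. For $A=\matr{1&\epsilon}\tr$ with $0<\epsilon<1$ we have $H_0(A)=1$ and $U_0(A)=1/\epsilon$. The next result shows that such an overestimate requires the alternative system to be ill-conditioned.

\begin{proposition}\label{prop.pena}
Suppose the rows of $A$ are nonzero and have norm at most one. Then
\[
U_0(A)\le(1+2H_0'(A))\cdot\max\{H_0'(A),2mH_0(A)\}.
\]
\end{proposition}
\begin{proof}
Let $u$ be the least-norm solution to $A_Bu=0,\ A_Nu\ge\1$. The diagonal entries of $D$ are at least one, so $\|\bar u\|$ and $\|\tilde u\|$ are at most $\|u\|$. By optimality, $u=A\tr y$ for some $y$ with $y_N\ge0$ and $\1\tr y_N=\|u\|^2$. Adding a multiple of $\hat y$ to $y_B$, we may assume $y\ge0$. Every point of $P'$ vanishes on $N$. Hence $\|u\|^2\le\dist_1(y,P')\le H_0'(A)\|u\|$, and so $\|u\|\le H_0'(A)$.

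The optimality of $\bar y$ gives $c$ such that $1/\bar y_i=|B|-(Ac)_i$ for $i\in B$. Suppose $\|\bar YA_Bd\|\le1$. Then $A_B(c\pm d)\le|B|\1$. After adding a large multiple of $\hat u$ to $c$, we have $A(c\pm d)\le m\1$. Since $P\subseteq\ker A_B$, both points $c\pm d$ are within distance $mH_0(A)$ of $\ker A_B$, and hence so is $d$. Therefore $1/\sigma^+_{\min}(A_B\tr\bar Y)\le mH_0(A)$.
\end{proof}

\section{Limits on computable bounds}

We reduce from the following NP-complete problem~\cite{GJS}: given a simple graph $(V,E)$ and an integer $1\le k<|E|$, decide whether some cut has more than $k$ edges. Call such a cut {\em large}. Note that $|V|\ge3$. Let
\[
\nu:=|V|+|E|,\qquad f(x):=\sum_{ij\in E}|x_i-x_j|.
\]
By convexity, the maximum of $f$ on $[0,1]^V$ is the size of a maximum cut. Encoding combinatorial problems as norm maximization or polytope containment is a standard device~\cite{FO,MS}. Here we use it to hide whether a badly scaled group of inequalities is redundant.

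We will twice use the following observation about $a,\underline a\in\R^E$, $\beta\in\R$, and $\xi\ge0$:
\begin{equation}\label{eq.repair}
\begin{array}{c}
\text{if }\ \1\tr\underline a\le\beta,\ \ a\ge\underline a-\xi\1,\ \text{ and }\ \1\tr a\le\beta+\xi,\ \text{ then}\\[1mm]
\|a-a'\|_1\le(2|E|+1)\xi\ \text{ for some } a'\ge\underline a\text{ with }\1\tr a'\le\beta.
\end{array}
\end{equation}
Indeed, raising $a$ to $\max\{a,\underline a\}$ costs at most $|E|\xi$. Lowering the result toward $\underline a$ until its sum is at most $\beta$ costs at most $(|E|+1)\xi$.

\subsection{The exponent two is optimal}

For an integer $T\ge\nu$, let $Gu\le0$ be the following system in $u=(x,a,h)\in\R^V\times\R^E\times\R$:
\[
-x_i\le0,\quad x_i-h\le0\quad(i\in V),\qquad \pm\frac{x_i-x_j}{T}-a_{ij}\le0\quad(ij\in E),\qquad\1\tr a-\frac{kh}{T}\le0.
\]
Append a variable $t$ that relaxes all of these inequalities and is only weakly forced to vanish:
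\begin{equation}\label{eq.A}
A:=\matr{G&-\1\\0&1/T\\0&-1}\in[-1,1]^{(2\nu+3)\times(\nu+2)}.
\end{equation}

\begin{proposition}\label{prop.gap}
Let $A$ be as in~\eqref{eq.A}. If there is no large cut, then $\max\{H_0(A),H_0'(A)\}\le5\nu T$. If there is a large cut, then $H_0(A)\ge T^2/(3\nu)$.
\end{proposition}
\begin{proof}
The solutions to $A(u,t)\le0$ are the points $(u,0)$ with $Gu\le0$. If $A(u,t)\le\1$, then $|t|\le T$ and $Gu\le(T+1)\1$. If $Gu\le\1$, then $A(Tu,T)\le\1$. Thus
\begin{equation}\label{eq.amplify}
T\cdot H_0(G)\le H_0(A)\le T+(T+1)H_0(G).
\end{equation}

We next bound $H_0'(A)$. The point $\hat u:=(\1,\1,\nu T)$ satisfies $G\hat u\le-\1$ and $\|\hat u\|\le2\nu T$. Suppose $(y,s,s')\ge0$ and the vector
\[
A\tr(y,s,s')=(G\tr y,\ s/T-s'-\1\tr y)
\]
has norm at most one. Then $\1\tr y\le-\hat u\tr G\tr y\le2\nu T$ and $|s'-s/T|\le2\nu T+1$. Since $(0,s,s/T)\in P'$, we get $H_0'(A)\le4\nu T+1\le5\nu T$.

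Suppose there is no large cut and $G(x,a,h)\le\1$. Let $x':=x+\1$ and $h':=h+2$. Then $0\le x'\le h'\1$, so $f(x)=f(x')\le kh'$. Apply~\eqref{eq.repair} with $\underline a_{ij}=|x_i-x_j|/T$, $\beta=kh'/T$, and $\xi=1$. This gives $a'$ with $G(x',a',h')\le0$, and shows that
\[
H_0(G)\le|V|+2+2|E|+1\le2\nu.
\]
By~\eqref{eq.amplify}, $H_0(A)\le5\nu T$.

Suppose instead that $x\in\{0,1\}^V$ defines a large cut. Let $h:=1$ and $a_{ij}:=|x_i-x_j|/T$. The point $(x,a,h)$ violates only the last inequality of $Gu\le0$, by the amount $(f(x)-k)/T$. The function $(x,a,h)\mapsto f(x)-kh$ is $3\nu$-Lipschitz and is nonpositive on $\{u:Gu\le0\}$. Hence the distance from our point to this cone is at least $(f(x)-k)/(3\nu)$. Thus $H_0(G)\ge T/(3\nu)$, and~\eqref{eq.amplify} completes the proof.
\end{proof}

\begin{theorem}\label{thm.hard}
Fix $0<\epsilon<1$ and $c\ge1$, and let $n$ denote the larger dimension of the input matrix. Each of the following tasks is NP-hard, even for matrices with entries in $[-1,1]$.
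\begin{itemize}
\item[(a)] Given the optimality system~\eqref{eq.system} of a solvable linear program and $R>\dist(0,Z)$, compute $U$ such that $\K_R\le U\le2^{n^c}\K_R^{2-\epsilon}$.
\item[(b)] Given a matrix game $A$, compute $U$ such that $\kappa(A)\le U\le2^{n^c}(1+\kappa(A))^{2-\epsilon}$.
\item[(c)] Given $A$, compute $U$ such that $H_0(A)\le U\le2^{n^c}(1+\max\{H_0(A),H_0'(A)\})^{2-\epsilon}$.
\end{itemize}
If $2^{n^c}$ is replaced with $n^c$, then the tasks are strongly NP-hard.
\end{theorem}
\begin{proof}
For (c) we use the matrix $A$ in~\eqref{eq.A}. For (a) and (b) we use
\[
M:=\matr{0&0&A\tr\\0&0&-A\tr\\-A&A&0}\in\R^{n\times n},\qquad n=4\nu+7,\qquad 1\le\|M\|\le n.
\]

For (a), take $q=0$, $C=\R^n_+$, and $R=1$. Then~\eqref{eq.system} is the optimality system of $\min\{0:A(u^1-u^2)\le0,\ u^1,u^2\ge0\}$. By homogeneity, the restriction $\|z\|\le1$ has no effect on $H_1$. For $z=(u^1,u^2,y)\ge0$ and $u:=u^1-u^2$ we have $\rho(z)^2=\|(Au)^+\|^2+\|A\tr y\|^2$ and
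\[
\tfrac12\dist(u,P)^2\le\dist(z,Z)^2\le\dist(u,P)^2+\dist(y,P')^2.
\]
The last inequality holds because a change in $u$ can be realized by adding its positive part to $u^1$ and its negative part to $u^2$. The matrix $A$ has at most $n/2$ rows. Taking $y=0$ for the lower bound, we obtain
\begin{equation}\label{eq.AtoM}
H_0(A)/\sqrt n\le H_1\le\max\{H_0(A),H_0'(A)\}.
\end{equation}

For (b), consider the game with payoff matrix $M$. Since $x\tr Mx=0$, we have $\min_i(Mx)_i\le 0$ for all $x\in\Delta_n$, and hence
\[
\gap(x,y)=\|(Mx)^-\|_\infty+\|(My)^-\|_\infty.
\]
The set of equilibria is $Z_1\times Z_1$, where $Z_1:=Z\cap\Delta_n$. For each $z\in Z$ there is $z'\in Z_1$ with $\|z-z'\|_1=|\1\tr z-1|$. Therefore every $x\in\Delta_n$ satisfies
\[
\dist(x,Z)\le\dist(x,Z_1)\le2\sqrt n\dist(x,Z).
\]
Since $\|(Mx)^-\|_\infty\le\rho(x)\le\sqrt n\|(Mx)^-\|_\infty$, it follows that
\begin{equation}\label{eq.Mtogame}
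H_1\le\kappa(M)\le2nH_1.
\end{equation}

Now combine Proposition~\ref{prop.gap} with~\eqref{eq.AtoM} and~\eqref{eq.Mtogame}. In each of the three tasks, a valid output satisfies
\[
U\ge T^2/n^2\ \text{ if there is a large cut},\qquad U\le2^{n^c}(5n^2T)^{2-\epsilon}\ \text{ otherwise}.
\]
These ranges are disjoint when $T^\epsilon>25n^62^{n^c}$, and such a $T$ can be chosen with polynomially many bits. When the factor is $n^c$, the value of $T$ can be chosen polynomial in $n$.
\end{proof}

By (b) and Proposition~\ref{prop.game}, task (a) remains NP-hard for linear programs whose primal and dual optimal sets are bounded. By (c), the quadratic guarantee in Proposition~\ref{prop.pena} shows that Pe\~na's procedure attains the best exponent available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

\subsection{The metric subregularity modulus}

Convergence analyses also use the metric subregularity of the optimality conditions, as in~\cite{DLY}. For $z\in C$, let
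\[
r(z):=\min\{\|w(z)-v\|:v\in C^*,\ v\tr z=0\},\qquad\mu_R:=\sup_{z\in C\setminus Z,\ \|z\|\le R}\frac{\dist(z,Z)}{r(z)}.
\]
For the minimizing $v$ we have $q\tr z=z\tr(w(z)-v)$. Hence $\rho(z)\le r(z)$ on the ball and $\mu_R\le H_R$. The next result shows that Theorem~\ref{thm.algo} has no analogue for $\mu_R$ with any fixed exponent, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm.subreg}
Given the optimality system of a linear program with $0\in Z$, and $R=n$, it is NP-hard to distinguish $\mu_R\le64n^4$ from $\mu_R\ge2^{n/2}/n$.
\end{theorem}
\begin{proof}
We may assume that the graph is large enough for the two ranges to be disjoint. Let $\ell:=3\nu+2$ and $\gamma:=2^{-\ell}$. Let $Wu\le b$ be the following system in $u=(x,a)\in\R^V\times\R^E$:
\[
-x_i\le0,\quad x_i\le1\quad(i\in V),\qquad\pm\gamma(x_i-x_j)-a_{ij}\le0\quad(ij\in E),\qquad\1\tr a\le\gamma(k+\tfrac12).
\]
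Its solution set $Q$ contains $0$. It is strictly feasible, as one sees by taking $x=\1/2$ and a small $a>0$. Let $z=(u,y,s_0,\dots,s_\ell)$ with only $u$ free, and define the blocks of $w(z)$ by
\[
w_u=W\tr y,\qquad w_y=b-Wu+s_\ell\1,\qquad w_{s_j}=2^{-j}+s_{j-1}-s_{j+1},
\]
where $s_{-1}:=0$ and $s_{\ell+1}:=\1\tr y$. Then $n=2\ell$ and $M$ is skew-symmetric. This is the optimality system of a linear program with primal variables $u,s_\ell,s_{\ell-2},\dots$ and dual variables $y,s_{\ell-1},s_{\ell-3},\dots$. If $Wu<b$, then $(u,0,0)$ is a solution with $w_I>0$. Hence $N=I$ and $Z=Q\times\{0\}\times\{0\}$.

\medskip

Suppose there is a large cut. Scale its indicator vector to get $x\in[0,1]^V$ with $f(x)=k+1/2$, and let $a_{ij}:=\gamma|x_i-x_j|$. The last constraint is active, and so is at least one constraint for each edge. Let $y$ equal $\gamma/\nu$ on the last constraint and on one active constraint per edge, and zero elsewhere. Let $s:=0$. Then $\|z\|\le n$, and $w_I$ is nonnegative and complementary to $z_I$. The $a$-coordinates of $W\tr y$ vanish, so
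\[
r(z)=\|W\tr y\|\le2|E|\gamma\cdot\gamma/\nu,\qquad\dist(z,Z)\ge\gamma/\nu.
\]
Thus $\mu_R\ge2^\ell/n$.

\medskip

Suppose there is no large cut. Take $z\in C\setminus Z$ with $\|z\|\le n$, and let $\delta:=\dist(z,Z)\le n$ and $r:=r(z)$. We may assume that $r\le\delta/n^2$, as otherwise there is nothing to prove. Then $\tau:=\sqrt{\delta r}$ satisfies $r\le\tau\le1$. Let $\xi:=2n\tau$. We bound the contributions of $s$, $u$, and $y$ to $\delta$ in turn.

Let $z^*$ be the projection of $z$ on $Z$, let $w^*:=w(z^*)$, and let $v$ attain $r(z)$. Skew-symmetry gives $(z-z^*)\tr(w(z)-w^*)=0$, and therefore
\[
\sum_{j=0}^\ell2^{-j}s_j\le z\tr w^*+v\tr z^*=(z-z^*)\tr(w(z)-v)\le\tau^2.
\]
If $2^{-j}\ge\tau/2$, this gives $s_j\le2\tau$. Otherwise $j\ge1$, and $w_{s_{j-1}}\ge-r$ gives $s_j\le s_{j-2}+2\tau$. By induction, $s_j\le2(j+1)\tau$. In particular, $s_j+r\le\xi$ for $0\le j\le\ell$.

From $w_y\ge-r\1$ we now get $Wu\le b+\xi\1$. Project $x$ on $[0,1]^V$ to get $x'$. This does not increase any $|x_i-x_j|$. Applying~\eqref{eq.repair} with $\underline a_{ij}=\gamma|x_i'-x_j'|$ and $\beta=\gamma(k+1/2)$ yields $\dist(u,Q)\le2\nu\xi$.

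We claim that $\1\tr y\le9\nu\xi$. If $\gamma\le8\nu\xi$, this follows from $w_{s_\ell}\ge-r$. Suppose then that $\gamma>8\nu\xi$. A positive entry of $y$ forces the corresponding entry of $w_y$ to be at most $r$, so its constraint in $Wu\le b$ has slack at most $\xi$. Write $y_i^\pm$, $y_{ij}^\pm$, and $y_0$ for the entries of $y$ that correspond to the box constraints, the edge constraints, and the last constraint. The $a$-coordinates of $W\tr y$ give
\[
|y_0-y_{ij}^+-y_{ij}^-|\le r\qquad(ij\in E).
\]
If $y_0>r$, then each edge has a positive multiplier, and hence
\[
\gamma(k+\tfrac12)-\xi\le\1\tr a\le\gamma f(x)+|E|\xi\le\gamma k(1+2\xi)+|E|\xi.
\]
The last step uses $x\in[-\xi,1+\xi]^V$. This implies $\gamma\le6\nu\xi$, a contradiction. Thus $y_0\le r$ and $y_{ij}^++y_{ij}^-\le2r$. Since $\xi<1/2$, at most one of $y_i^+,y_i^-$ is positive. The $x_i$-coordinate of $W\tr y$ then gives $y_i^++y_i^-\le r+2r\deg(i)$. Adding these bounds, we get $\1\tr y\le7\nu r$, which proves the claim.

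Altogether, $\delta\le(11\nu+\ell+1)\xi\le8n^2\sqrt{\delta r}$. Hence $\delta\le64n^4r$.
\end{proof}

\end{document}
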